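# On beating the treewidth exponent of some $U$-statistics, without subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $U$-statistic with a product kernel can be computed exactly by expanding it into $V$-statistics and evaluating each by Einstein summation. Chen, Liu and Zhang showed that this takes $O(n^{M+1})$ operations, where $M$ is the largest treewidth in the expansion. We ask how far this exponent can be lowered by monotone circuits, which use only additions, multiplications and nonnegative constants. First, we consider kernels with three factors on disjoint sets of $2r$ arguments, for which $M+1=3r$. We prove matching upper and lower bounds $n^{r\omega_*+o(1)}$, where $\omega_*$ is the exponent of a class of matrix multiplication schemes with little cancellation, and we show that $\omega\le\omega_*<2.481$. Thus fast matrix multiplication accelerates a computation that never subtracts, and the monotone cost of a $U$-statistic can be polynomially smaller than that of one of its own $V$-statistics. Second, we classify the case $M=2$. A monotone circuit of size $O(n^{2.999})$ exists if the decomposition graph has maximum degree one, and $\Omega(n^3)$ gates are necessary otherwise. Throughout, the structure of the kernel is fixed and the values of its factors are independent inputs. The constructions are asymptotic and have very large constants.

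## 1 Introduction

Unbiased estimation often requires summing a product over distinct sample indices. A product of three pairwise expectations, for instance, is estimated by a multiple of

$$
\sum_{x_1,\dots,x_6\in[n]\ \text{distinct}}T_1(x_1,x_2)\,T_2(x_3,x_4)\,T_3(x_5,x_6). \tag{1}
$$

Chen, Liu and Zhang (2025) compute such sums in two steps. Möbius inversion gives a signed combination of $V$-statistics, and variable elimination evaluates each term. The cost is $O(n^{M+1})$, with $M$ the largest treewidth of a quotient of the kernel's graph. For (1), the most expensive terms are traces such as $\operatorname{tr}(T_1T_2T_3)$, and the cost is cubic.

The second step uses no subtraction, and under that restriction it is optimal: this trace needs $\Omega(n^3)$ monotone operations. The signs in the first step look like an extra resource. One would therefore expect a computation of (1) with no signs at all to cost at least $n^3$.

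We show that $O(n^{2.481})$ operations suffice. The circuit simulates a fast matrix multiplication scheme. Such a scheme produces unwanted products, which it normally cancels. We arrange that the unwanted products are themselves summands of (1), produced with total weight at most one, and we then supply their missing weight cheaply.

### Main contributions

- For three factors on disjoint sets of $2r$ arguments, we identify the monotone exponent as $r\omega_*$, with $\omega\le\omega_*<2.481$ (Theorem 1 and Proposition 1). The treewidth exponent is $3r$, so the gap is unbounded. The lower bound shows that every further improvement of the monotone exponent requires better matrix multiplication schemes of the kind defining $\omega_*$.

- Among all signatures with $M=2$, we determine exactly which admit monotone circuits with exponent below three (Theorem 2). They are those whose graph is a matching, possibly with isolated vertices. The chain signatures of orders four to seven, which arise in higher-order influence functions, do not.

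### Related Literature

#### $U$-statistics and subgraph counts

The expansion into quotients also underlies the subgraph counting algorithm of Curticapean, Dell and Marx (2017). They obtain the matrix multiplication exponent $\omega$ when all quotients have treewidth at most two. They also show that a linear combination of homomorphism counts is as hard as its hardest term. Theorem 1 shows that this principle fails for monotone circuits, even for the combination that counts matchings.

Björklund, Kaski and Kowalik (2017) use fast matrix multiplication to sum over three disjoint sets. These algorithms all subtract. With subtraction, (1) costs $n^{\omega+o(1)}$, and $\omega\le9/4$ (OpenAI, 2026). We do not improve that unrestricted bound.

#### Monotone computation

Monotone lower bounds go back to Schnorr (1976) and Jerrum and Snir (1982). Komarath, Pandey and Rahul (2023) prove that the homomorphism polynomial of a graph has monotone exponent equal to its treewidth plus one. Kaski, Koivisto and Korhonen (2012) sum over two disjoint sets without subtraction, within a logarithmic factor of the input size. Our use of binary prefixes follows theirs. We know of no earlier subcubic monotone circuit for (1).

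The closest idea is due to Hrubeš (2020). If a polynomial $f$ has a small circuit, then a fixed polynomial with full support plus $\varepsilon f$ has a small monotone circuit, provided that $\varepsilon$ is small enough. In general that $\varepsilon$ is doubly exponentially small; see Chattopadhyay, Datta, Ghosal and Mukhopadhyay (2021). We need $\varepsilon=n^{-o(1)}$, and we must then eliminate the added polynomial exactly. These are the two main steps below.

#### Matrix multiplication and hashing

Our numerical bound on $\omega_*$ starts from a construction of Coppersmith and Winograd (1990), in the group form of Cohn, Kleinberg, Szegedy and Umans (2005). It uses the batching recursion of Schönhage (1981). Random relabeling inside a recursive scheme has been used to reduce numerical error (Malik and Becker, 2021). Our hashing step is related to color-coding (Alon, Yuster and Zwick, 1995).

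### Notation and organization

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1\{\cdot\}$ for an indicator. A number also denotes the constant function or tensor with that value. The symbol $\otimes$ is the outer product, and $\boxtimes$ is the Kronecker product of tensors of the same order. Absolute values of tensors are entrywise. Implied constants may depend on the signature.

Section 2 defines the model and $\omega_*$. Section 3 presents the construction and the theorems. Section 4 gives examples, and Section 5 concludes. The proofs are in Appendices A–F.

## 2 Preliminaries

### 2.1 $U$/$V$-Statistics and Monotone Circuits

A *signature* $\mathcal A=(A_1,\dots,A_K)$ is a list of nonempty tuples of distinct indices that together cover $[m]$. It is *disjoint* if each index occurs in exactly one tuple. Put $m_{\max}=\max_k|A_k|$. The input consists of tensors $T_k$ on $[n]^{|A_k|}$, called the *factors*. Their entries are independent variables.

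**Definition 1 (Weighted $V$-Statistic).** For a weight $W:[n]^m\to\mathbb R$, let

$$
\mathbb V_W=\sum_{x\in[n]^m}W(x)\prod_{k=1}^KT_k(x[A_k]).
$$

The $U$-statistic $\mathbb U_{\mathcal A}$ is the case $W(x)=\mathbf 1\{x_1,\dots,x_m\text{ are distinct}\}$.

The *decomposition graph* $G_{\mathcal A}$ joins two indices if they share a tuple. Let $M$ be the maximum treewidth of a quotient $G_{\mathcal A}/\pi$, over partitions $\pi$ of $[m]$ into independent sets. Corollary 2 of Chen, Liu and Zhang (2025) gives the bound $O(n^{M+1})$.

**Definition 2 (Monotone Circuit).** A monotone circuit starts from variables and nonnegative real constants and applies binary addition and multiplication gates. We write $\mathsf C(f)$ for the least number of gates that compute the polynomial $f$.

Neither subtraction nor division is available. The circuit computes $f$ as a polynomial, so it is also correct on inputs of either sign.

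### 2.2 Light Matrix Multiplication Schemes

Let $\langle q\rangle$ be the $q\times q$ matrix multiplication tensor. Its entry at the position $((i,j'),(j,l'),(l,i'))\in([q]^2)^3$ is $\mathbf 1\{i=i',\,j=j',\,l=l'\}$.

**Definition 3 (Light Scheme).** A *scheme* of length $R$ for a tensor is an expression of it as $\sum_{s=1}^Ru_s\otimes v_s\otimes w_s$ with real vectors. Its *envelope* is

$$
E=\sum_{s=1}^R|u_s|\otimes|v_s|\otimes|w_s|.
$$

A scheme for $\langle q\rangle$ is *light* if every summand has entries in $[-1,1]$ and the average of the $q^6$ entries of $E$ is at most one. Let $\omega_*$ be the infimum of $\log_qR$ over light schemes with $q\ge2$.

Every scheme for $\langle q\rangle$ has $R\ge q^\omega\ge q^2$.

**Example 1.** In the scheme of Strassen (1969), one summand has eight nonzero entries and the other six have four each. All these entries are $\pm1$. The envelope has average $32/64$, so $\omega_*\le\log_27$.

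**Lemma 1.** *Suppose $\langle q\rangle$ has a scheme of length $R$ whose summands have entries in $[-1,1]$ and whose envelope has average at most $d^3$, for a positive integer $d$. Then $\langle dq\rangle$ has a light scheme of length $d^3R$.*

This follows by taking the Kronecker product with the schoolbook scheme for $\langle d\rangle$, whose envelope has average $d^{-3}$.

**Proposition 1.** $\omega\le\omega_*<2.481$.

The upper bound is proved in Appendix F.

## 3 A Monotone Algorithm and Its Limits

### 3.1 Matrix Multiplication Plus a Constant

Lightness controls the envelope on average. Relabeling at random in every recursive call gives control at every position, with no loss in the exponent.

**Lemma 2.** *Fix a light scheme of length $R$ for $\langle q\rangle$, with $q\ge2$. For every $k\ge1$, the tensor $\langle q^k\rangle$ has a scheme of length $O(kR^k)$ whose envelope is $O(k^3)$ at every position.*

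Such a scheme can be run without subtraction if the constant tensor below is added to the target.

**Proposition 2.** *For every $\epsilon>0$ there is $c\ge1$ with the following property. For all $N\ge1$ and $\lambda\ge cN^\epsilon$, the trilinear forms with coefficient tensors $\lambda+\langle N\rangle$ and $\lambda-\langle N\rangle$ have monotone circuits of size at most $cN^{\omega_*+\epsilon}$.*

Both statements are proved in Appendix A.

### 3.2 From Prefix Patterns to $U$-Statistics

In this subsection the signature is disjoint. After padding the factors with zeros, we take $n=2^b$ and identify sample labels with strings in $\{0,1\}^b$.

**Definition 4 (Prefix Pattern).** A *test* is a pair $(t,B)$ with $t\in[b]$ and $\emptyset\ne B\subseteq[m]$. A tuple $x$ passes it if all $x_i$ with $i\in B$ have the same $t$-th bit.

Let $\pi_1,\dots,\pi_b$ be partitions of $[m]$, each refining its predecessor. Their *prefix pattern* $P$ is the indicator that $x$ passes all tests $(t,B)$ with $B\in\pi_t$. We call $t$ the *level* of the test.

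Any conjunction of conditions "$x_i$ and $x_j$ agree on their first $\ell_{ij}$ bits" is a prefix pattern. The blocks of $\pi_t$ are the components of the graph of pairs with $\ell_{ij}\ge t$.

**Definition 5 (Factor Tree).** For $K\ge3$, a *factor tree* has the factors as leaves and $K-2$ internal nodes of degree three. A test $(t,B)$ *crosses* an edge if $B$ has indices on both sides of it. It *meets* an internal node if it crosses an edge at that node, in which case it crosses at least two of them.

A *triangle at $v$* consists of three tests, each crossing exactly two edges at $v$, with the three pairs of edges all different.

**Lemma 3.** *Fix a disjoint signature, a factor tree and a prefix pattern $P$. Let $\beta_v$ tests of $P$ meet the internal node $v$. Choose $\mu_v$ triangles of tests of $P$ at each $v$, using no test twice overall. For every $\epsilon>0$ there is $c=c(\epsilon,m)$ such that, for all $L\ge cn^\epsilon$,*

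$$
\mathsf C(\mathbb V_{P+L})\le cn^\epsilon\Big(n^{m_{\max}}+\sum_v2^{\,\beta_v-(3-\omega_*)\mu_v}\Big).
$$

Call $\tau\ge\max\{2,m_{\max}\}$ *attainable* for $\mathcal A$ if for every $\epsilon>0$ there is $c\ge1$ such that

$$
\mathsf C(\mathbb V_{P+L})\le cn^{\tau+\epsilon}
$$

for all $n=2^b$, all prefix patterns $P$ and all $L\ge cn^\epsilon$. For the $U$-statistic, the added constant can be removed exactly.

**Proposition 3.** *If $\tau$ is attainable for a disjoint signature $\mathcal A$, then $\mathsf C(\mathbb U_{\mathcal A})\le n^{\tau+o(1)}$.*

Lemma 3 and Proposition 3 are proved in Appendices B and C.

### 3.3 The Monotone Complexity of $U$-Statistics

Let $\mathcal A_r$ be the disjoint signature with three tuples of length $2r$. Thus (1) is $\mathbb U_{\mathcal A_1}$.

**Theorem 1.** *Fix $r\ge1$. The signature $\mathcal A_r$ has $M+1=3r$, and one $V$-statistic in its Möbius expansion requires $\Omega(n^{3r})$ monotone gates. Nevertheless,*

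$$
\Omega(n^{r\omega_*})\le\mathsf C(\mathbb U_{\mathcal A_r})\le n^{r\omega_*+o(1)}.
$$

*In particular, $\mathsf C(\mathbb U_{\mathcal A_r})=O(n^{2.481r})$.*

**Theorem 2.** *Let $\mathcal A$ be any fixed signature with $M=2$.*

1. *If $G_{\mathcal A}$ has maximum degree one, then $\mathsf C(\mathbb U_{\mathcal A})=O(n^{2.999})$.*
2. *Otherwise, $\mathsf C(\mathbb U_{\mathcal A})=\Omega(n^3)$.*

The proofs are in Appendices D and E.

**Remark 1.** The two cases differ in the origin of the equalities in a quotient. If two factors share an argument, a product that violates this equality is absent from the answer, so a monotone circuit cannot use it. If the equality comes from Möbius inversion, most products that violate it are legitimate summands.

**Remark 2.** The circuits use fractional constants, so they need not work over an arbitrary semiring. Example 1 already gives a subcubic circuit for (1), independently of Appendix F.

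## 4 Examples

### 4.1 Application 1: Products of Parameters

For independent, identically distributed observations, let $\theta_k=\mathbb E\,h_k(X_1,\dots,X_{2r})$ for $k=1,2,3$. The usual unbiased estimator of $\theta_1\theta_2\theta_3$ is a positive multiple of $\mathbb U_{\mathcal A_r}$. Once the factors are tabulated, Theorem 1 computes it in $O(n^{2.481r})$ operations. If the $h_k$ are nonnegative, so is every intermediate value.

### 4.2 Application 2: Matchings in Weighted Networks

Set $T_k(i,j)=y_{\{i,j\}}$ in (1) and multiply by $1/48$. The result is $\sum y_ey_fy_g$, summed over the three-edge matchings of the complete graph on $n$ vertices. This polynomial has coefficients zero and one, and it has monotone circuits of size $O(n^{2.481})$.

### 4.3 Application 3: Higher-Order Influence Functions

The chain signature $((1,2),\dots,(m-1,m))$ has $M=2$ for $4\le m\le7$ (Chen, Liu and Zhang, 2025, Observation 2). By Theorem 2, no monotone circuit improves on their cubic bound at these orders. This concerns arbitrary factors on the chain. It does not restrict algorithms that exploit the Gram structure of a particular estimator.

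## 5 Concluding Remarks

For $U$-statistics, the treewidth exponent is not a barrier even to computations that never subtract. For three disjoint factors of equal even arity, the monotone exponent is governed by light matrix multiplication schemes.

We do not know the numerical value of $\omega_*$, or whether $\omega_*=\omega$. By Theorem 1, equality holds exactly when (1) has monotone circuits of size $n^{\omega+o(1)}$. A classification for $M\ge3$, including the longer chains, also remains open.

## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.

Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.* 22.

Björklund, A., Kaski, P. and Kowalik, Ł. (2017). Counting thin subgraphs via packings faster than meet-in-the-middle time. *ACM Trans. Algorithms* 13. arXiv:1306.4111.

Chattopadhyay, A., Datta, R., Ghosal, U. and Mukhopadhyay, P. (2021). Monotone complexity of spanning tree polynomial re-visited. arXiv:2109.06941.

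Chen, X., Liu, L. and Zhang, R. (2025). On computing and the complexity of computing higher-order $U$-statistics, exactly. arXiv:2508.12627.

Cohn, H., Kleinberg, R., Szegedy, B. and Umans, C. (2005). Group-theoretic algorithms for matrix multiplication. *FOCS*. arXiv:math/0511460.

Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9.

Curticapean, R., Dell, H. and Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*. arXiv:1705.01595.

Hrubeš, P. (2020). On $\epsilon$-sensitive monotone computations. *Comput. Complexity* 29.

Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *J. ACM* 29.

Kaski, P., Koivisto, M. and Korhonen, J. H. (2012). Fast monotone summation over disjoint sets. *IPEC*. arXiv:1208.0554.

Komarath, B., Pandey, A. and Rahul, C. S. (2023). Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica* 85. Preliminary version: arXiv:2011.04778.

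Malik, O. A. and Becker, S. (2021). Randomization of approximate bilinear computation for matrix multiplication. *Int. J. Comput. Math. Comput. Syst. Theory* 6.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Schnorr, C. P. (1976). A lower bound on the number of additions in monotone computations. *Theoret. Comput. Sci.* 2.

Schönhage, A. (1981). Partial and total matrix multiplication. *SIAM J. Comput.* 10.

Strassen, V. (1969). Gaussian elimination is not optimal. *Numer. Math.* 13.

---

# SUPPLEMENTARY MATERIAL

## A Proofs of Lemma 2 and Proposition 2

### A.1 Proof of Lemma 2

Let $D_Q$ be the tensor $\mathbf 1\{i\ne i',\,j\ne j',\,l\ne l'\}$, on the same positions as $\langle Q\rangle$. Since

$$
\mathbf 1\{i\ne i'\}=\sum_{a\in[Q]}\mathbf 1\{i=a\}\mathbf 1\{i'\ne a\},
$$

a product of at most two of the three inequality indicators is a sum of at most $Q^2$ nonnegative rank-one tensors. The envelope of that scheme is the product itself.

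Writing each equality as one minus an inequality expresses $\langle Q\rangle$ as $-D_Q$ plus seven such products, with signs. As $R\ge q^2$, it suffices to prove the lemma for $D_{q^k}$.

**A random scheme.** We define a scheme $\mathcal S_h$ for $D_{q^h}$ recursively. Since $D_1=0$, let $\mathcal S_0$ be empty.

For $h\ge1$, put $Q=q^{h-1}$. Choose three independent uniform bijections $[qQ]\to[q]\times[Q]$. The first is applied to $i,i'$, the second to $j,j'$ and the third to $l,l'$. They split a position $z$ into a leading part $z^+$ and a trailing part $z^-$, and

$$
D_{qQ}=\langle q\rangle\boxtimes D_Q+B.
$$

Here $B$ is the restriction of $D_{qQ}$ to positions with $\langle q\rangle(z^+)=0$. For each such $z^+$, at most two inequalities remain to be imposed on $z^-$. So $B$ has a nonnegative scheme of length at most $q^6Q^2$, with envelope $B\le1$.

Let $X_1,\dots,X_R$ be the summands of the light scheme. The scheme $\mathcal S_h$ consists of the scheme for $B$ and, for each $s$, the Kronecker product of $X_s$ with its own independent copy of $\mathcal S_{h-1}$.

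The lengths satisfy $R_h\le RR_{h-1}+q^{2h+4}$, so $R_k\le q^4kR^k$. By induction, the envelope $E_h$ of $\mathcal S_h$ vanishes wherever $D_{q^h}$ does.

**An exponential moment.** Put $\theta=(2kR)^{-2}$. We claim that for $0\le h\le k$ and every position $z$,

$$
\mathbb E\,e^{\theta E_h(z)}\le e^{2h\theta}. \tag{2}
$$

This is clear if $h=0$ or $D_{q^h}(z)=0$. Otherwise set

$$
c_s=|X_s(z^+)|\,D_Q(z^-)\in[0,1],\qquad Y=\sum_sc_s\le R.
$$

Because $E_{h-1}$ vanishes outside the support of $D_Q$,

$$
E_h(z)\le1+\sum_sc_sE^{(s)}_{h-1}(z^-),
$$

where the superscript indicates the copy.

Two distinct labels receive two prescribed leading digits, together with distinct trailing parts, with probability

$$
\frac{Q(Q-1)}{qQ(qQ-1)}\le q^{-2}.
$$

The three bijections are independent. Hence $\mathbb EY$ is at most the average envelope of the light scheme, and $\mathbb EY\le1$.

Condition on the bijections. Independence of the copies, concavity of $a\mapsto a^{c_s}$, and induction give

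$$
\mathbb E\,e^{\theta E_h(z)}\le e^\theta\,\mathbb E\,e^{yY},\qquad y=2(h-1)\theta.
$$

We have $y^2R^2\le\theta\le1$. Using $e^a\le1+a+a^2$ on $[0,1]$, we obtain $\mathbb Ee^{yY}\le1+y+\theta\le e^{y+\theta}$. This proves (2).

By Markov's inequality, $E_k(z)$ exceeds $2k+(1+6k\ln q)/\theta=O(k^3)$ with probability at most $e^{-1}q^{-6k}$. A union bound over the $q^{6k}$ positions completes the proof. ∎

### A.2 Proof of Proposition 2

Apply Lemma 2 to a nearly optimal light scheme, with $k$ large. This gives a fixed $Q$ and a scheme $(u_s,v_s,w_s)_{s\le R}$ for $\langle Q\rangle$ with

$$
R\le Q^{\omega_*+\epsilon/2},\qquad E\le L:=Q^\epsilon.
$$

Define a nonnegative tensor on $([Q^h]^2\times\{\pm1\})^3$ by

$$
Y_h\big((z_1,\sigma_1),(z_2,\sigma_2),(z_3,\sigma_3)\big)=L^h+\sigma_1\sigma_2\sigma_3\langle Q^h\rangle(z_1,z_2,z_3).
$$

Write the arguments of $Y_{h+1}$ as $(a_\nu,z_\nu,\sigma_\nu)$, with $a_\nu\in[Q]^2$, and take $\operatorname{sgn}0=1$. Then

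$$
\begin{aligned}
Y_{h+1}={}&\sum_s|u_s(a_1)v_s(a_2)w_s(a_3)|\;
Y_h\big((z_1,\sigma_1\operatorname{sgn}u_s(a_1)),(z_2,\sigma_2\operatorname{sgn}v_s(a_2)),(z_3,\sigma_3\operatorname{sgn}w_s(a_3))\big)\\
&+L^h\big(L-E(a_1,a_2,a_3)\big).
\end{aligned}
$$

Indeed, the first line equals $L^hE+\sigma_1\sigma_2\sigma_3\langle Q\rangle\boxtimes\langle Q^h\rangle$.

As a trilinear form, each summand in the first line is the form of $Y_h$ evaluated at nonnegative linear combinations of the inputs. These combinations cost $O(Q^{2h})$ gates. The second line is nonnegative and depends only on $a_1,a_2,a_3$. It also costs $O(Q^{2h})$ gates, by first summing each input over $z_\nu$ and $\sigma_\nu$.

The circuit sizes therefore satisfy $C_{h+1}\le RC_h+O(Q^{2h})$. Since $R\ge Q^2$, we get $C_h=O((h+1)R^h)$.

Take the least $h$ with $Q^h\ge N$. Setting inputs to zero restricts $Y_h$ to either of $L^h\pm\langle N\rangle$, and $L^h\le(QN)^\epsilon$. Finally, add $\lambda-L^h\ge0$ times the product of the three input sums. ∎

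## B Proof of Lemma 3

We first describe ordinary contraction along the tree, and then replace part of each node by Proposition 2.

**Ordinary contraction.** Consider any family of tests whose blocks at each level are disjoint. Place one binary variable on each edge for each test that crosses it.

At leaf $k$, define a tensor in the variables of its edge. Its entry is the sum of $T_k(x[A_k])$ over those $x[A_k]$ that satisfy two conditions:

- All tests contained in $A_k$ are passed.
- For each test $(t,B)$ crossing the edge and each $i\in B\cap A_k$, the $t$-th bit of $x_i$ equals that test's variable.

Each input contributes to at most one entry, so the leaf tensors cost $O(n^{m_{\max}})$ gates.

At an internal node, place the indicator that variables belonging to the same test agree. If $\beta$ tests meet the node, this tensor has $2^\beta$ nonzero entries.

The edges crossed by a test form a subtree. Contracting the network therefore gives $\mathbb V_W$, where $W$ is the indicator of passing all the tests. Contracting from the leaves toward an internal root is monotone, and costs $O(2^\beta)$ at a node met by $\beta$ tests.

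**Replacing the triangles.** For the pattern $P$, the tensor at $v$ is

$$
\langle2^{\mu_v}\rangle\boxtimes G_v,
$$

where the first tensor accounts for the chosen triangles and $G_v$ has $2^{\beta_v-3\mu_v}$ nonzero entries.

Put $\lambda=L^{1/(K-2)}$. Given signs $\sigma_v$, replace $\langle2^{\mu_v}\rangle$ by $\lambda+\sigma_v\langle2^{\mu_v}\rangle$ at every internal node. Since $2^{\mu_v}\le n^m$, Proposition 2 with $\epsilon/(mK)$ applies when $c$ is large enough. Using it once per nonzero entry of $G_v$, we compute the new trilinear form at $v$ with

$$
O\big(n^\epsilon2^{\beta_v-(3-\omega_*)\mu_v}\big)
$$

gates.

At a node other than the root, contraction requires the partial derivatives of this form with respect to the inputs on the parent edge. All first derivatives of a circuit can be computed with constant-factor overhead (Baur and Strassen, 1983). On a circuit with only sums and products, that construction applies the chain rule backwards using only sums and products, so it preserves monotonicity. The modified network can thus be contracted within the claimed bound.

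Average the result over the sign vectors with $\prod_v\sigma_v=1$. The product of the signs over any nonempty proper set of nodes has average zero. Hence the result is

$$
\mathbb V_P+L\,\mathbb V_{P'}. \tag{3}
$$

Here $P'$ arises by replacing every $\langle2^{\mu_v}\rangle$ by the all-ones tensor. Equivalently, each test chosen at $v$ is split into two tests, one in each of the two branches of $v$ that it occupies.

**Completing the constant.** Neither half of a test split at $v$ meets $v$. Any other node is met by at most one half, and only if the original test met it. So at most $\beta_v-3\mu_v$ tests of $P'$ meet $v$.

Order the tests of $P'$, of which there are at most $mb$. Then

$$
1-P'=\sum_j\mathbf 1\{\text{test }j\text{ fails}\}\prod_{i<j}\mathbf 1\{\text{test }i\text{ passes}\}.
$$

A failure indicator is a sum of at most $2^m$ products of indicators of single indices. Such indicators can be absorbed into the factors. Ordinary contraction now computes $\mathbb V_{1-P'}$ with

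$$
O\Big(b\big(n^{m_{\max}}+\textstyle\sum_v2^{\beta_v-3\mu_v}\big)\Big)
$$

gates. Adding $L\,\mathbb V_{1-P'}$ to (3) gives $\mathbb V_{P+L}$. ∎

## C Proof of Proposition 3

Fix $\epsilon>0$, let $L=cn^\epsilon$ be as in the definition of attainability, and let $n$ be large. Below, constants in $O(\epsilon)$ depend only on $m$.

Call a weight $W$ *cheap* if $\mathsf C(\mathbb V_W)\le n^{\tau+O(\epsilon)}$. Call it *simple* if it is a sum of $n^{O(\epsilon)}$ terms $\prod_if_i(x_i)$ with all $f_i\ge0$. We use three facts.

- A sum of $n^{O(\epsilon)}$ cheap weights is cheap, and a product of boundedly many simple weights is simple.
- Every nonnegative weight depending on at most two indices is cheap. Since the signature is disjoint, the other indices can be summed out factor by factor, for a total cost of $O(n^{m_{\max}}+n^2)$.
- A simple weight times a cheap weight is cheap, because each $f_i$ can be absorbed into a factor. In particular, simple weights are cheap.

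Let $\mathcal E$ be the set of all $p=\binom m2$ pairs of indices. For $e=\{i,j\}$, put $I_e=\mathbf 1\{x_i\ne x_j\}$. For any family $(f_e)$ and $S\subseteq\mathcal E$, write $f_S=\prod_{e\in S}f_e$. We must show that $I_{\mathcal E}$ is cheap.

**Step 1: an added weight that vanishes on collisions.** Let $D_{e,t}$ indicate that $x_i$ and $x_j$ differ in bit $t$. Let $P_{e,t}$ indicate that they agree in all earlier bits. Then $I_e=\sum_tD_{e,t}P_{e,t}$. Put $H_e=b^{-1}\sum_tD_{e,t}$.

For nonempty $S$,

$$
I_S+Lb^{|S|}H_S=\sum_{(t_e)\in[b]^S}\Big(\prod_{e\in S}D_{e,t_e}\Big)\Big(L+\prod_{e\in S}P_{e,t_e}\Big). \tag{4}
$$

The first factor in each term is simple, and the second is cheap by hypothesis. So (4) is cheap.

**Step 2: hashing.** Put $\Lambda=Lb^p$. Choose a prime $\rho\ge2^p\Lambda b$ with $\rho=O(\Lambda b)$. For $a\in\mathbb F_\rho$ and $t\in[b]$, hash a string $y$ to

$$
g_{a,t}(y)=\Big(\sum_{s=1}^by_sa^{s-1}\bmod\rho,\ \ y_t\Big).
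$$

For $e=\{i,j\}$, let $\phi_e$ be the fraction of pairs $(a,t)$ with $g_{a,t}(x_i)=g_{a,t}(x_j)$, and let $\psi_e=1-\phi_e$. Summing over the hash value of $x_i$ shows that both are simple.

The weight $\psi_e-H_e$ is simple too. It is the fraction of $(a,t)$ for which the second coordinates agree and the first coordinates differ. Expanding the product shows that $\psi_S-H_S$ is simple. Adding simple weights to (4), we conclude that

$$
F(S):=I_S+\Lambda\psi_S
$$

is cheap for every nonempty $S$.

If $x_i=x_j$, then $\psi_e=0$. If $x_i\ne x_j$, their hash polynomials agree at fewer than $b$ points, so $\phi_e\le b/\rho\le2^{-p}/\Lambda$. Consequently,

$$
I_e=\psi_e+\phi_eI_e,\qquad\psi_e\,(2^{-p}-\Lambda\phi_e)\ge0. \tag{5}
$$

**Step 3: absorbing the added weight.** Multiply the identities in (5) over all $e$ and substitute $I_S=F(S)-\Lambda\psi_S$. This gives

$$
I_{\mathcal E}=\sum_{S\ne\emptyset}\psi_{\mathcal E\setminus S}\,\phi_S\,F(S)
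+2^{-p}\psi_{\mathcal E}
+\sum_{S\ne\emptyset}\psi_{\mathcal E}\,(2^{-p}-\Lambda\phi_S).
$$

The first sum and the middle term are cheap. For a term of the last sum, write $S=\{e_1,\dots,e_s\}$ and telescope:

$$
2^{-p}-\Lambda\phi_S=(2^{-p}-\Lambda\phi_{e_1})+\Lambda\sum_{j=2}^s\phi_{e_1}\cdots\phi_{e_{j-1}}\psi_{e_j}.
$$

After multiplication by $\psi_{\mathcal E}$, the sum over $j$ is simple. The remaining term is the simple weight $\psi_{\mathcal E\setminus\{e_1\}}$ times $\psi_{e_1}(2^{-p}-\Lambda\phi_{e_1})$. By (5), the latter is a nonnegative weight on two indices, so it is cheap. Its values are constants of the circuit, and no subtraction is performed on the data.

Thus $I_{\mathcal E}$ is cheap. Since $\epsilon$ was arbitrary, the proposition follows. ∎

## D Proof of Theorem 1

We begin with a standard structural fact about monotone circuits.

**Lemma 4.** *Let $f$ be a nonzero trilinear form in three disjoint groups of variables, with nonnegative coefficients. Then $f$ is a sum of at most $\mathsf C(f)$ products $\ell_1\ell_2\ell_3$, where $\ell_k$ is a linear form in group $k$ with nonnegative coefficients.*

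*Proof.* Simplify away zero values and gates with no path to the output. There is no cancellation. So for each remaining gate there is a monomial whose product with every monomial of that gate occurs in $f$. All monomials of a gate therefore contain exactly one variable from each of the same set of groups.

Call a product gate *basic* if both its inputs have degree one. By induction along the circuit, every gate of degree two is a nonnegative combination of basic gates on the same two groups. A second induction shows that every gate of degree three has the form $\sum_gg\,\ell_g$. Here $g$ ranges over the basic gates, and $\ell_g$ is a nonnegative linear form in the group missing from $g$. Apply this to the output. ∎

We will use the following consequence for a statistic with three factors:

> $(\ast)$ Within one nonzero product from Lemma 4, an index shared by two factors takes a single value.

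Otherwise the product would contain a monomial in which the two factors disagree on that index.

**The treewidth and the hard $V$-statistic.** A partition of the $6r$ indices into independent sets has at most $3r$ blocks that are not singletons. In the quotient, a singleton has at most $2r-1$ neighbors, and they form a clique. Eliminating the singletons first gives $M\le3r-1$.

Now match the indices into $3r$ pairs, with $r$ pairs between each two factors. The quotient is the complete graph on $3r$ vertices, so $M+1=3r$.

In the corresponding $V$-statistic, every index is shared. By $(\ast)$, each product contains only one monomial, so $\Omega(n^{3r})$ gates are needed. This remains true if factor entries with repeated labels are set to zero, as in the sparsification step of Chen, Liu and Zhang.

**Upper bound.** The factor tree has one internal node. Given a prefix pattern, count for each pair of factors the tests that involve exactly that pair. Let $\mu$ be the least of the three counts, and choose $\mu$ disjoint triangles.

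At most $2rb$ tests cross the edge of any one factor. Hence $2\mu\le2rb$. A test meeting the node either involves exactly the least frequent pair or crosses the edge of the remaining factor, so $\beta\le2rb+\mu$. Therefore

$$
\beta-(3-\omega_*)\mu\le2rb+(\omega_*-2)\mu\le r\omega_*b.
$$

Also $m_{\max}=2r\le r\omega_*$. By Lemma 3, $r\omega_*$ is attainable, and Proposition 3 applies.

**Lower bound.** Put $S=\mathsf C(\mathbb U_{\mathcal A_r})$ and $N=\lfloor n/(6r)\rfloor\ge1$. Use the same matching of indices. Give the $3r$ pairs disjoint sets of sample labels, each identified with $[N]\times\{\pm1\}$, and restrict every index to the set of its pair.

The coefficient tensor of the $U$-statistic becomes

$$
Z=\prod_{\text{matched }\{i,j\}}\mathbf 1\{x_i\ne x_j\}.
$$

By Lemma 4, $Z$ is a sum of at most $S$ nonnegative rank-one tensors.

Apply to each of the $6r$ indices the linear map

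$$
(\Delta f)(a)=\tfrac12\big(f(a,1)-f(a,-1)\big).
$$

For one matched pair, this sends $\mathbf 1\{x_i\ne x_j\}$ to $-\frac12\mathbf 1\{a_i=a_j\}$. After multiplication by $(-2)^{3r}$, we have a scheme of length at most $S$ for $\langle N^r\rangle$.

Replacing the coefficients of $\Delta$ by their absolute values gives an averaging map. The original summands were nonnegative and added up to $Z\le1$. So the new envelope is at most $8^r$ everywhere.

Split each summand into $8^r$ equal parts, and apply Lemma 1 with $d=2^r$. This gives a light scheme for $\langle(2N)^r\rangle$ of length at most $64^rS$. By the definition of $\omega_*$,

$$
S\ge64^{-r}(2N)^{r\omega_*}=\Omega(n^{r\omega_*}).\qquad∎
$$

## E Proof of Theorem 2

### E.1 The Upper Bound

We first show that $\tau=3-1/780$ is attainable for five disjoint pairs. Fix a prefix pattern.

Call a block of $\pi_t$ *shared* if it contains indices from at least two factors. There are at most five shared blocks. Call level $t$ *large* if it has at least four.

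A set of factors is *narrow* at level $t$ if at most two blocks of $\pi_t$ contain indices both inside and outside it. A factor tree is *good* at level $t$ if each edge is crossed by at most two tests of that level.

Single factors are always narrow. The two internal edges of a tree with five leaves cut off two disjoint pairs of factors. So we obtain a good tree from two disjoint narrow pairs, or from a narrow pair inside a narrow triple.

**Claim 1.** *Every level that is not large has a good tree.*

With at most two shared blocks, every tree is good. With three, assign to each factor a pair of shared blocks that includes all the shared blocks it touches. This divides five factors into three classes, and every subset of a class is narrow. Either two classes have at least two members each, or one has at least three. Both cases give a good tree.

**Claim 2.** *Some tree is good at all large levels.*

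If there is a large level, consider the first. Two of its shared blocks, $B_1$ and $B_2$, have size exactly two, since otherwise there would be at least $2+3+3+3>10$ indices. Each of them joins two factors.

Later partitions refine this one. Consider a set of $j$ factors that contains $s$ of the blocks $B_1,B_2$. At this level and every later one, at most $2j-2s$ blocks have indices both inside and outside the set.

If $B_1$ and $B_2$ join disjoint pairs of factors, both pairs are narrow at all these levels. Otherwise both blocks lie within some triple of factors. That triple and the pair joined by $B_1$ are then narrow at all these levels. This proves the claim.

**Choosing triangles.** Suppose a tree is good at $g$ levels, and that $h$ of the other levels are large.

At a good level, the three edges at a node have at most six crossings in total. So at most three tests meet the node, and if exactly three do, they form a triangle. Any other level contributes at most three tests if it is not large, and at most five if it is.

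Assign disjoint sets of $\lfloor g/3\rfloor$ good levels to the three internal nodes. At each node, choose every triangle that occurs within one of its assigned levels. Each assigned level then contributes at most $\max\{2,\omega_*\}<5/2$ to the exponent in Lemma 3. Hence

$$
\beta_v-(3-\omega_*)\mu_v\le3b+2h-\tfrac12\lfloor g/3\rfloor. \tag{6}
$$

If at least $b/130$ levels are large, Claim 2 gives a tree with $g\ge b/130$ and $h=0$.

Otherwise, note that a chain of partitions of ten indices has at most ten distinct members. Some partition occupies at least $b/10$ levels, and these levels cannot be large. Claim 1 gives a tree with $g\ge b/10$ and $h<b/130$.

In both cases (6) is at most $(3-1/780)b+1/2$. By Lemma 3, $\tau$ is attainable.

**Adding unary factors.** Add a new index $i$ with its own unary factor $T$, and let $P$ be a prefix pattern. Let $\ell$ be the last level at which $i$ is not alone in its block, and let $j$ be another member of that block. If there is no such level, take $\ell=0$ and any $j\ne i$.

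Let $G$ indicate that $x_i$ and $x_j$ agree on their first $\ell$ bits. Then $P=GP^-$, where $P^-$ is a prefix pattern on the old indices, and

$$
P+L=G\,(P^-+L)+L\,(1-G).
$$

For the first term, absorb $\sum_{x_i}G(x_i,x_j)T(x_i)$ into the factor containing $j$, and use the old circuit. The second term is a nonnegative weight on two indices. The extra cost is $O(n^2)$, so $\tau$ remains attainable.

**The general case.** Let $G_{\mathcal A}$ have maximum degree one and let $M=2$. There are at most five edges, since six disjoint edges have the complete graph $K_4$ as a quotient.

Multiplying the factors on each component costs $O(n^2)$ and leaves a disjoint signature of pairs and singletons. Add pairs with all-ones factors until there are five. For large $n$, this only multiplies the $U$-statistic by a known positive constant. Proposition 3 now gives size $n^{3-1/780+o(1)}=O(n^{2.999})$. ∎

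### E.2 The Lower Bound

If some factor has at least three indices, then $\mathbb U_{\mathcal A}$ depends on $\Omega(n^3)$ variables, and the bound is immediate. So assume that all factors have at most two.

The graph contains a path $u,v,w$. Some edge avoids $v$, since otherwise every quotient would be a star with isolated vertices, giving $M\le1$.

Keep one factor on each of these three edges, and set all other factors to one. The result is a positive multiple of the $U$-statistic of those three factors. Apply Lemma 4, and use $(\ast)$ to group the products by the values of the shared indices. The third edge contains two, one or none of $u,w$, which gives three cases.

*A triangle.* All indices are shared, so $n(n-1)(n-2)$ products are needed.

*The path $((1,2),(2,3),(3,4))$.* Fix distinct $x_2,x_3$. The products in this group give a rank-one decomposition of the matrix $\mathbf 1\{x_1\ne x_4\}$ on the remaining $n-2$ labels. This matrix has full rank for $n\ge4$. Again $n(n-1)(n-2)$ products are needed.

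*The signature $((1,2),(2,3),(4,5))$.* Fix $x_2$, and choose disjoint sets $X,Y$ of $N=\lfloor(n-1)/2\rfloor$ other labels. Restrict $x_1,x_4$ to $X$ and $x_3,x_5$ to $Y$. With rows $(x_1,x_3)$ and columns $(x_4,x_5)$, the coefficient matrix is

$$
\mathbf 1\{x_1\ne x_4\}\,\mathbf 1\{x_3\ne x_5\}.
$$

It has rank $N^2$ for $N\ge2$, while each product contributes rank at most one. So $nN^2$ products are needed. ∎

## F Proof of Proposition 1

Put $\kappa=3/2^{2/3}$. We use the following result of Coppersmith and Winograd (1990, Section 6). For $k\to\infty$ through multiples of three, there are $t=\kappa^{k-o(k)}$ ordered partitions $(X_a,Y_a,Z_a)$ of $[k]$ into three sets of size $k/3$, such that $X_a,Y_{a'},Z_{a''}$ are pairwise disjoint only when $a=a'=a''$.

**Simultaneous products.** Let $H=\mathbb Z_{12}^k$ and $p=10^{k/3}$, and let $e\in H$ be the all-ones vector. For $X\subseteq[k]$, let $H_X$ consist of the vectors that vanish on $X$ and take values in $\{2,\dots,11\}$ elsewhere.

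Suppose $x+y+z=e$, with $x\in H_{X_a}$, $y\in H_{Y_{a'}}$ and $z\in H_{Z_{a''}}$. No coordinate vanishes in two of the vectors, since the third would then equal one there. Thus $a=a'=a''$.

For equal subscripts, the equation matches the two nonzero entries in each coordinate by the bijection $s\mapsto1-s$ of $\{2,\dots,11\}$. Its indicator is therefore a copy of $\langle p\rangle$. By orthogonality of the characters $\chi$ of $H$, there are maps $\xi_a,\eta_a,\zeta_a:[p]^2\to H$ such that

$$
\frac1{|H|}\sum_\chi\overline{\chi(e)}\;(\chi\circ\xi_a)\otimes(\chi\circ\eta_{a'})\otimes(\chi\circ\zeta_{a''})
=\mathbf 1\{a=a'=a''\}\,\langle p\rangle. \tag{7}
$$

**Recursion with random signs.** We construct complex schemes for $\langle p^j\rangle$, of length $R_j$, in which every vector has entries of modulus at most $\gamma_j$. By (7), we may start with $R_1=|H|$ and $\gamma_1^3=1/|H|$.

Divide the summands at stage $j$ into batches of $t$, padding with zeros. For a batch $(u_a,v_a,w_a)_{a\le t}$, choose independent uniform signs $\sigma_a,\sigma'_a$. By (7), the tensor $\sum_a(u_a\otimes v_a\otimes w_a)\boxtimes\langle p\rangle$ equals

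$$
\frac1{|H|}\sum_\chi\overline{\chi(e)}
\Big(\sum_a\sigma_au_a\boxtimes(\chi\circ\xi_a)\Big)\otimes
\Big(\sum_a\sigma'_av_a\boxtimes(\chi\circ\eta_a)\Big)\otimes
\Big(\sum_a\sigma_a\sigma'_aw_a\boxtimes(\chi\circ\zeta_a)\Big).
$$

Each entry of a vector in parentheses is a sum of $t$ numbers of modulus at most $\gamma_j$, with independent uniform signs. There are $e^{O(jk)}$ such entries. Apply Hoeffding's inequality to real and imaginary parts, and take a union bound. For some choice of signs, all the entries are $O(\gamma_j\sqrt{tjk})$.

Spread the factor $1/|H|$ equally over the three vectors. Since $R_j\ge|H|\ge t$, we may take

$$
R_{j+1}=\lceil R_j/t\rceil\,|H|\le\frac{2|H|}{t}R_j,\qquad
\gamma_{j+1}^3=O\big((jk)^{3/2}\big)\frac{t^{3/2}}{|H|}\gamma_j^3.
$$

For fixed $j$ and $k\to\infty$, it follows that

$$
R_j\le12^{jk}\kappa^{-(j-1)k}e^{o(k)},\qquad
\gamma_j^3\le12^{-jk}\kappa^{3(j-1)k/2}e^{o(k)}.
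$$

As $\kappa^{3/2}<12$, we have $\gamma_j\le1$ for large $k$.

**Making the scheme light.** Taking real parts replaces each complex summand by four real ones, with entries of modulus at most $\gamma_j^3\le1$. The resulting envelope is at most

$$
4R_j\gamma_j^3\le\kappa^{(j-1)k/2}e^{o(k)}.
$$

Apply Lemma 1 with an integer $d$ satisfying $d^3=\kappa^{(j-1)k/2}e^{o(k)}$ and exceeding this bound. We obtain a light scheme of length $4d^3R_j$ for $\langle dp^j\rangle$. Letting $k\to\infty$ gives

$$
\omega_*\le\frac{j\ln12-\frac{j-1}2\ln\kappa}{\frac j3\ln10+\frac{j-1}6\ln\kappa}.
$$

Finally, letting $j\to\infty$,

$$
\omega_*\le\frac{6\ln12-3\ln\kappa}{2\ln10+\ln\kappa}<2.481.\qquad∎
$$
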